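\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amssymb,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbf e}
\newcommand{\oX}{\overline X}
\newcommand{\uX}{\underline X}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf On the inverse problem for the scale functions of a general L\'evy risk process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} \ For a L\'evy process with jumps in both directions, and a fixed discount rate, the role of the scale function is played by a pair of distribution functions. We determine exactly which pairs, continuous on $(0,\infty)$, come from a L\'evy process. Our main result is a two-sided version of Kaluza's theorem: two local differential inequalities are sufficient. The two functions can therefore be prescribed independently within a large class. For example, two gamma or Weibull laws form such a pair if and only if both shape parameters are at most one. The inequalities hold for every process with a completely monotone L\'evy density and non-monotone paths. If the positive part of the process is integrable, one of the inequalities alone implies that a barrier strategy solves de Finetti's dividend problem, and the optimal barrier is found by quadratures.

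\medskip
\noindent{\bf Keywords}\; L\'evy processes $\cdot$ Scale function $\cdot$ Two-sided exit $\cdot$ Inverse problem $\cdot$ Complete monotonicity $\cdot$ Barrier strategy

\section{The model and problem setting}

Let $X=\{X_t:t\ge0\}$ be a real L\'evy process, with its natural filtration augmented in the usual way. We write $P_x$ and $E_x$ when $X_0=x$, and drop the index when $x=0$. For $\re\theta=0$ we have $Ee^{\theta X_t}=e^{t\Psi(\theta)}$, where
$$\Psi(\theta)=m\theta+\frac12\sigma^2\theta^2+\int\big(e^{\theta y}-1-\theta y{\bf 1}_{\{|y|<1\}}\big)\Pi(dy).$$
The generator of $X$ is $\Gamma$, and its running supremum and infimum are $\oX$ and $\uX$. Put $\tau_b^+=\inf\{t\ge0:X_t>b\}$ and $\tau_0^-=\inf\{t\ge0:X_t<0\}$. A discount rate $\delta>0$ is fixed throughout, and $\e$ is an independent exponential time of rate $\delta$.

A dividend strategy is an adapted, right-continuous, non-decreasing process $L$ with $L_{0-}=0$ and $L_t-L_{t-}\le(X_t-L_{t-})^+$. Ruin occurs at $\tau^L=\inf\{t\ge0:X_t<L_t\}$, and the value of $L$ is
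\begin{equation}\label{value}
V_L(x)=E_x\int_{[0,\tau^L]}e^{-\delta t}dL_t=E_xL_{\tau^L\wedge\e},\qquad x\ge0.
\end{equation}
De Finetti's problem asks for a strategy attaining $V_*=\sup_LV_L$. The barrier strategy at $b\ge0$ is $L^b_t=(\oX_t-b)^+$, and its value is written $V_b$.

Without upward jumps, both this problem and the exit from an interval are governed by the scale function $W^{(\delta)}$. Avram et al.\ (2007) showed that $V_b(x)=W^{(\delta)}(x)/W^{(\delta)\prime}(b)$ on $[0,b]$. A barrier is optimal if the L\'evy density is completely monotone (Loeffen (2008)) or log-convex (Kyprianou et al.\ (2010)), or if the L\'evy tail is log-convex (Loeffen and Renaud (2010)). This theory can also be run backwards: Hubalek and Kyprianou (2011) start from a suitable function and build a process which has it as scale function. For one-sided passage of a general L\'evy process, Vigon's (2002) theory of philanthropy does the same with the two Wiener--Hopf factors. For two-sided exit with jumps in both directions, explicit results have mainly concerned special families, such as stable processes (Rogozin (1972)) and processes with rational or meromorphic exponents (Kuznetsov et al.\ (2012)).

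Yuen and Yin (2011) looked for a substitute for $W^{(\delta)}$ in the general case. For a completely monotone L\'evy density they obtained a solution $h$ of $\Gamma h=\delta h$ from the Wiener--Hopf factorization, and proposed the formula $V_b=h/h'(b)$ on $[0,b]$. With upward jumps, however, $\Gamma V_b(x)$ involves the values of $V_b$ above $b$, where $V_b$ is affine and $h$ is not. The argument for that formula then breaks down, and we do not use it.

A working substitute consists of two functions. Let $Y=X-\uX$, let $g=\sup\{t\le\e:Y_t\wedge Y_{t-}=0\}$ be the time of the infimum, and put
$$H=\sup_{g\le t\le\e}Y_t,\qquad Z=Y_\e .$$
Let $\hat H,\hat Z$ be the same variables for $-X$. We call
$$F(b)=P(H\le b),\qquad\hat F(b)=P(\hat H\le b)$$
the {\it scale functions}, or the {\it scale pair}, of $X$. Fourati (2005, 2010) showed that two-sided exit is governed by a $2\times2$ linear system in $b$ whose coefficients, in our notation, are
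\begin{equation}\label{coef}
a(db)=\frac{dF(b)}{\hat F(b)},\qquad\hat a(db)=\frac{d\hat F(b)}{F(b)},\qquad b>0.
\end{equation}
Lattice versions go back to Spitzer and Stone (1960) and Baxter (1961). Finding $(F,\hat F)$ from $\Psi$ is a matrix Riemann--Hilbert problem, which can rarely be solved explicitly.

This paper treats the opposite question: which pairs $(F,\hat F)$ belong to a L\'evy process? The linear system can be written down for any pair, but nothing in it forces the resulting jump measure to be positive. For pairs continuous on $(0,\infty)$ we give a necessary and sufficient condition (Theorem \ref{t1}). We then prove that the condition holds whenever $a$ and $\hat a$ have positive continuous densities with
\begin{equation}\label{KK}
(\log a)''\ge a\hat a,\qquad(\log\hat a)''\ge a\hat a
\end{equation}
(Theorem \ref{t2}). In the degenerate case $\hat a=0$, the first inequality is the log-convexity hypothesis in Kaluza's (1928) theorem on renewal sequences and in its analogue for subordinators (see Schilling et al.\ (2012)). We know of no earlier result of this kind with jumps in both directions.

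The inequalities (\ref{KK}) hold for every process with a completely monotone L\'evy density and non-monotone paths (Theorem \ref{t3}). If $EX_1^+<\infty$, the second one implies that a barrier strategy is optimal (Theorem \ref{t4}). This gives the optimal barrier in the setting of Yuen and Yin (2011), and also for some processes whose L\'evy tails are not log-convex.

Section 2 sets up the linear system. Section 3 computes the value of a barrier strategy. The main results are stated and proved in Section 4, and Section 5 contains examples.

\section{Three lemmas on the scale functions}

For the scale pair of a given process, the system below and its Riemann--Hilbert characterization are due to Fourati (2005, 2010). We give proofs because we also need them for pairs that are not yet known to come from a process.

\begin{definition}
An admissible pair consists of two distribution functions $F,\hat F$ of probability laws on $[0,\infty)$ which are continuous and positive on $(0,\infty)$.
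\end{definition}

Fix an admissible pair. The measures (\ref{coef}) have no atoms and are finite on $[b,\infty)$ for $b>0$. A hat always means that $F$ and $\hat F$ are exchanged, so every formula has a dual. The unit mass at $0$ is $\delta_0$.

Define a Markov chain $B_1\ge B_2\ge\cdots$, absorbed at $0$, as follows. The law of $B_1$ is $F$. Given $B_n=r>0$, the law of $B_{n+1}$ is $\hat F$ (for odd $n$) or $F$ (for even $n$), conditioned on $[0,r]$. Each step enters $[0,\varepsilon]$ with probability at least $F(\varepsilon)\wedge\hat F(\varepsilon)$. Hence $B_n\to0$, and
$$\Sigma=B_1-B_2+B_3-\cdots\in[0,B_1]$$
is well defined. Let $M$ be its law and let $M_b=P(\Sigma\in\cdot\,,B_1\le b)$, a measure of mass $F(b)$ on $[0,b]$. Let $M_b^*$ be the image of $M_b$ under $x\mapsto b-x$. Conditioning on $B_1$ gives
\begin{equation}\label{sysM}
M_b=F(0)\delta_0+\int_0^b\hat M_r^*\,a(dr).
\end{equation}
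Write $p,p_b,q_b$ for the Laplace transforms of $M,M_b,\hat M_b^*$, so that $q_b(\lambda)=e^{-\lambda b}\hat p_b(-\lambda)$. With differentials taken in $b$,
\begin{equation}\label{sysp}
dp_b=q_b\,a(db),\qquad dq_b=-\lambda q_b\,db+p_b\,\hat a(db).
\end{equation}
For $b>0$ and $\re\lambda\ge0$, define $u_b(\lambda)$ and $v_b(\lambda)$ by iterating
\begin{equation}\label{jost}
u_b=\int_b^\infty e^{-\lambda(r-b)}v_r\,a(dr),\qquad v_b=1+\int_b^\infty u_r\,\hat a(dr).
\end{equation}
The $n$th term of the resulting series is the transform of a positive measure of mass at most $\{(a+\hat a)[b,\infty)\}^n/n!$, which has no atoms if $n\ge1$. Thus $u_b$ and $v_b$ are the transforms of finite positive measures $I_b$ and $J_b$ on $[0,\infty)$, and $I_b$ and $J_b-\delta_0$ have no atoms. Moreover,
\begin{equation}\label{sysu}
du_b=\lambda u_b\,db-v_b\,a(db),\qquad dv_b=-u_b\,\hat a(db),\qquad(u_\infty,v_\infty)=(0,1).
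\end{equation}
We abbreviate $u(b)=u_b(0)$ and $v(b)=v_b(0)$.

\begin{lemma}\label{l21}
For $b>0$ and $\re\lambda\ge0$,
\begin{equation}\label{wr}
p=v_bp_b+u_bq_b.
\end{equation}
For $\re\lambda=0$,
\begin{align}
1&=v_b(\lambda)\hat v_b(-\lambda)-u_b(\lambda)\hat u_b(-\lambda),\label{det}\\
p_b(\lambda)&=\hat v_b(-\lambda)p(\lambda)-e^{-\lambda b}u_b(\lambda)\hat p(-\lambda),\label{pb}\\
q_b(\lambda)&=e^{-\lambda b}v_b(\lambda)\hat p(-\lambda)-\hat u_b(-\lambda)p(\lambda).\label{qb}
\end{align}
The measure $M$ has no atom in $(0,\infty)$, and
\begin{equation}\label{uv}
u(b)=F(b)\int_b^\infty\frac{dF}{F^2\hat F},\qquad v(b)=\frac{1-u(b)\hat F(b)}{F(b)}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} By (\ref{sysp}) and (\ref{sysu}), the right-hand sides of (\ref{wr}) and (\ref{det}) do not depend on $b$. Letting $b\to\infty$ proves both identities. The dual of (\ref{wr}) at $-\lambda$ reads
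$$e^{-\lambda b}\hat p(-\lambda)=\hat u_b(-\lambda)p_b(\lambda)+\hat v_b(-\lambda)q_b(\lambda).$$
Solving this together with (\ref{wr}) gives (\ref{pb}) and (\ref{qb}). By (\ref{wr}), $M-M_b$ has no atoms, whatever $b>0$, so $M$ has none in $(0,\infty)$. At $\lambda=0$, (\ref{wr}) is $vF+u\hat F=1$. Hence $d(u/F)=-a(db)/F^2$, and (\ref{uv}) follows. \hfill$\Box$

\medskip
We use the following facts about the Wiener--Hopf factorization (Bertoin (1996, Chapter VI), Sato (1999, Section 45)). The variable $Z$ is independent of $\uX_\e$ and has the law of $\oX_\e$. The laws of $\oX_\e$ and $\uX_\e$ are the only infinitely divisible laws with zero drift, on $[0,\infty)$ and $(-\infty,0]$ respectively, whose convolution is the law of $X_\e$. Finally, $1/Ee^{-\lambda\oX_\e}$ is a Bernstein function, that is, a non-negative function with completely monotone derivative. In particular it is $O(1+|\lambda|)$ on $\re\lambda\ge0$.

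\begin{lemma}\label{l22}
Suppose that the scale functions of $X$ are continuous on $(0,\infty)$, as they are whenever $\Pi$ has no atoms. Then they form an admissible pair, $F\hat F$ is the distribution function of the range $R=\oX_\e-\uX_\e$, and $M,\hat M$ are the laws of $\oX_\e,-\uX_\e$.
\end{lemma}

\noindent{\bf Proof.} If $X$ is compound Poisson and $\Pi$ has an atom, paths with a single jump give $H$ or $\hat H$ an atom in $(0,\infty)$. So this case is excluded. In all other cases each extremum on $[0,\e]$ is attained at a single time or on a single holding interval. Put $H'=\oX_{g-}-\uX_\e$, with $\oX_{0-}=0$. By splitting at the infimum and time reversal (Bertoin (1996, Lemmas VI.6 and II.2)), $H'$ is independent of $(H,Z)$ and has the law of $\hat H$. Since $R=H\vee H'$, we get $F(b)\hat F(b)=P(R\le b)>0$ for $b>0$.

Suppose that $\Pi$ has no atoms. To prove continuity it suffices to show that $R$ has no atom in $(0,\infty)$. If $\sigma=0$ and $\Pi$ is finite, then $R$ is a difference of two values or left limits of $X$ at $0$, $\e$ or jump times. Given the number of jumps, each such difference is zero or has no atoms. Otherwise $X_t$ has no atoms for $t>0$ (Sato (1999, Theorem 27.4)). Then $R$ is the size of a jump, or it equals $\sup_{[t,\e]}X-\inf_{[0,s]}X$ or $\sup_{[0,s]}X-\inf_{[t,\e]}X$ for some rationals $s<t<\e$. These two variables contain the independent summand $\pm(X_t-X_s)$, so they have no atoms.

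Now assume continuity, and let $\hat H'$ be the variable $H'$ for $-X$. The events $\{H>H'\}$ and $\{\hat H'>\hat H\}$ agree almost surely: both say that $R>0$ and that the infimum precedes the supremum. On this event $H=\hat H'=R$ and $Z=R-\hat Z$. Splitting once at the infimum and once at the supremum, we obtain for $f\ge0$
$$E[f(H,Z)\hat F(H);H>0]=\int_{(0,\infty)}E[f(r,r-\hat Z);\hat H\le r]\,dF(r).$$
Hence the measures $P(Z\in\cdot\,,H\le b)$ and their duals satisfy (\ref{sysM}). Iterating $n$ times shows that $Z$ has the law of a variable within distance $B_n$ of $\Sigma$. So $Z$ has law $M$, and dually $\hat Z$ has law $\hat M$. \hfill$\Box$

\begin{lemma}\label{l23}
Let $(F,\hat F)$ be an admissible pair, and let $X$ be a L\'evy process such that $\oX_\e$ and $-\uX_\e$ have laws $M$ and $\hat M$. Then $(F,\hat F)$ is the scale pair of $X$, and $u_b/p$ and $\hat u_b/\hat p$ are completely monotone for every $b>0$.
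\end{lemma}

\noindent{\bf Proof.} We first record a principle that will be used again.
\begin{quote}
(L) Let $\Delta(\lambda)$, $\re\lambda=0$, be the transform of a finite signed measure on $\mathbb R$. Suppose that $p(\lambda)\Delta(\lambda)$ and $\hat p(-\lambda)\Delta(\lambda)$ extend continuously to bounded analytic functions in the right and left half-planes respectively. Then the measure is a multiple of $\delta_0$.
\end{quote}
Indeed, $\Delta$ extends to an entire function which is $O(1+|\lambda|)$ and bounded on the imaginary axis, so it is constant.

Put $S_0=0$, $T_n=\inf\{t\ge S_{n-1}:Y_t>b\}$ and $S_n=\inf\{t>T_n:Y_t\wedge Y_{t-}=0\}$. Almost surely, $\{H>b\}$ is the disjoint union of the events $\{T_n<\e<S_n\}$. Let $\Omega=\sum_nP(Y_{T_n}\in\cdot\,,T_n<\e)$, a measure on $[b,\infty)$. By the strong Markov property,
$$P(Z\in\cdot\,,H>b)=\int P_z(X_\e\in\cdot\,,\uX_\e>0)\,\Omega(dz).$$
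In particular $\Omega$ is finite, because $P_b(\uX_\e>0)>0$. Define
$$\omega(\lambda)=\int e^{-\lambda(z-b)}\Omega(dz),\qquad k=\omega p,\qquad\ell(\lambda)=E[e^{-\lambda Z};H\le b],$$
$$j(\lambda)=1+\int E[e^{-\lambda(\hat Z-z)};\hat Z\ge z]\,\Omega(dz).$$
The Wiener--Hopf factorization turns the preceding identity into
\begin{equation}\label{ell}
\ell(\lambda)=j(-\lambda)p(\lambda)-e^{-\lambda b}k(\lambda)\hat p(-\lambda),\qquad\re\lambda=0.
\end{equation}
The measure with transform $j$ has mass $1$ at $0$, since $\hat M$ has no atom in $(0,\infty)$. The measure with transform $k$ has mass $\Omega\{b\}M\{0\}$ at $0$. This is zero: if $\Omega\{b\}>0$, then $X$ enters $(0,\infty)$ immediately, and $M\{0\}=0$.

Set $\Delta_1=j(-\lambda)u_b-\hat v_b(-\lambda)k$ and $\Delta_2=j(-\lambda)v_b-\hat u_b(-\lambda)k$. By (\ref{pb}), (\ref{qb}) and (\ref{ell}),
\begin{align*}
p\Delta_1&=\ell u_b-p_bk,&\hat p(-\lambda)\Delta_1&=e^{\lambda b}\{\ell\,\hat v_b(-\lambda)-p_b\,j(-\lambda)\},\\
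p\Delta_2&=\ell v_b+q_bk,&\hat p(-\lambda)\Delta_2&=e^{\lambda b}\{\ell\,\hat u_b(-\lambda)+q_b\,j(-\lambda)\}.
\end{align*}
As $\ell,p_b,q_b$ are transforms of measures on $[0,b]$, principle (L) applies. Reading off the masses at $0$ gives $\Delta_1=0$ and $\Delta_2=1$. By (\ref{det}), $k=u_b$ and $j=\hat v_b$, and hence $\ell=p_b$. Thus $P(H\le b)=F(b)$ and $u_b/p=\omega$. The dual statements follow in the same way. \hfill$\Box$

\section{Barrier strategy}

In this section the scale functions of $X$ are continuous on $(0,\infty)$. For $b>0$ put
$$A_b(x)=E_x[e^{-\delta\tau_b^+};\tau_b^+<\tau_0^-],\qquad N(b)=\int_b^\infty u(r)v(r)\,dr.$$
It is standard that $EX_1^+<\infty$ if and only if $E\oX_\e<\infty$. Since $Z\le H$, this holds whenever $F$ has finite mean.

\begin{theorem}\label{t31}
Let $b>0$ and $x\ge0$.

\noindent(i) We have
\begin{equation}\label{A}
A_b(x)=u(b)\hat M_b[0,x]+v(b)M_b^*[0,x).
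\end{equation}
(ii) If $EX_1^+<\infty$, then $N(b)<\infty$ and
\begin{gather}
V_b(x)=\int_0^xA_b(y)\,dy+\frac{N(b)}{v(b)}\hat M_b[0,x],\label{V}\\
V_c(x)-V_b(x)=\int_b^cA_r(x)\Big\{\frac{N(r)}{v(r)^2}\,\hat a(dr)-dr\Big\},\qquad c>b.\label{dV}
\end{gather}
Also $V_b(x)\to V_0(x)$ as $b\downarrow0$, and $V_b(x)\to0$ as $b\to\infty$.
\end{theorem}

\noindent{\bf Proof.} We use the averaging device of Darling et al.\ (1972). Let $\mathcal H$ be the space of functions
$$f(x)=E\varphi_1(x+\uX_\e)+E\varphi_2(x+\oX_\e),\qquad x\in\mathbb R,$$
where $\varphi_1$ vanishes on $[0,\infty)$, $\varphi_2$ vanishes on $(-\infty,b]$, and both are bounded. In part (ii) we allow $\varphi_2$ to grow linearly. With $\tau=\tau_b^+\wedge\tau_0^-$, the strong Markov property gives
\begin{equation}\label{harm}
f(x)=E_x[e^{-\delta\tau}f(X_\tau)],\qquad f\in\mathcal H.
\end{equation}

(i) Take distribution functions in the duals of (\ref{pb}) and (\ref{qb}). This shows that $\hat M_b(-\infty,x]-v(b)$ and $M_b^*(-\infty,x)+u(b)$ belong to $\mathcal H$, with $\varphi_1(-s)$ equal to $-J_b[0,s)$ and $I_b[0,s]$ respectively for $s>0$. So the right-hand side of (\ref{A}), extended by zero to $x<0$, belongs to $\mathcal H$ with
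\begin{equation}\label{phi}
\varphi_1(-s)=u(b)J_b[s,\infty)-v(b)I_b(s,\infty),\qquad s>0.
\end{equation}
It equals $u\hat F+vF=1$ for $x>b$. If $X_\tau=0$ with positive probability, then $\hat M\{0\}=0$ and it vanishes at $0$. If $X_\tau=b$ with positive probability, then $M\{0\}=0$ and it equals $1$ at $b$. Now (\ref{harm}) proves (\ref{A}).

(ii) By (\ref{wr}), $I_b$ and $J_b$ have finite first moments. By (\ref{sysu}),
$$u(b)v_b(\lambda)-v(b)u_b(\lambda)=\lambda\int_b^\infty v(r)u_r(\lambda)\,dr,\qquad\lambda>0.$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$ shows that $N(b)$ is finite and that (\ref{phi}) has integral $-N(b)$. Hence $N(b)+\int_{-\infty}^xA_b(y)dy$ belongs to $\mathcal H$. So does the right-hand side $f_b$ of (\ref{V}), extended by zero to $x<0$. By (\ref{harm}),
\begin{equation}\label{fb}
f_b(x)=E_x\big[e^{-\delta\tau}\{X_\tau-b+f_b(b)\};\tau_b^+<\tau_0^-\big].
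\end{equation}
The Laplace--Stieltjes transforms of $A_b$ and $f_b$ are $\alpha_b=u(b)\hat p_b+v(b)\hat q_b$ and $\alpha_b/\lambda+N(b)\hat p_b/v(b)$. By (\ref{sysp}) and (\ref{sysu}), $d\alpha_b=-\lambda v(b)\hat q_b\,db$, and the differential of the second transform is $\alpha_b\{Nv^{-2}\hat a(db)-db\}$. Thus $f_b$ satisfies (\ref{dV}), both sides being continuous in $x\ge0$.

It remains to identify $f_b$ with $V_b$ on $[0,b]$, since both have slope one above $b$. For $0<\varepsilon<b$, let $L^{b,\varepsilon}$ be the strategy that lowers the surplus to $b-\varepsilon$ at each passage above $b$. By (\ref{fb}) its value is $f_b+t_\varepsilon A_b$ for a constant $t_\varepsilon$. Evaluation at $b-\varepsilon$ gives
\begin{align*}
t_\varepsilon\{1-A_b(b-\varepsilon)\}&=\varepsilon+f_b(b-\varepsilon)-f_b(b)\\
&=\int_{b-\varepsilon}^b\{1-A_b(y)\}\,dy-\frac{N(b)}{v(b)}\hat M_b(b-\varepsilon,b].
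\end{align*}
The integral is at most $\varepsilon\{1-A_b(b-\varepsilon)\}$. By the dual of (\ref{sysM}) and by (\ref{A}),
$$\hat M_b(b-\varepsilon,b]\le\hat a(b-\varepsilon,b]\,M_b[0,\varepsilon],\qquad1-A_b(b-\varepsilon)\ge v(b)M_b[0,\varepsilon]>0.$$
Therefore $t_\varepsilon\to0$ as $\varepsilon\downarrow0$.

If $L\le L'\le L+\varepsilon$, then $\tau^{L'}\le\tau^L$, and (\ref{value}) gives $V_{L'}\le V_L+\varepsilon$. Since $L^b\le L^{b,\varepsilon}\le L^{b-\varepsilon}\le L^b+\varepsilon$, we obtain $f_b\le V_b$. For $c>b$ and $\varepsilon<c-b$ we have $L^{c,\varepsilon}\le L^b\le L^{c,\varepsilon}+c-b$, so $V_b\le f_c+c-b$. Letting $c\downarrow b$ proves (\ref{V}). The last two assertions follow from (\ref{value}) by dominated convergence, because $\tau^{L^b}\downarrow\tau^{L^0}$ as $b\downarrow0$. \hfill$\Box$

\section{Main results and proofs}

The first result solves the inverse problem for admissible pairs.

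\begin{theorem}\label{t1}
An admissible pair is the scale pair of a L\'evy process if and only if $u_b/p$ and $\hat u_b/\hat p$ are completely monotone on $(0,\infty)$ for every $b>0$. The process is then unique in law, and
\begin{equation}\label{Psi}
\Psi(-\lambda)=\delta-\frac{\delta}{p(\lambda)\hat p(-\lambda)},\qquad\re\lambda=0.
\end{equation}
\end{theorem}

This criterion involves solutions of the linear system. The following condition involves only its coefficients.
\begin{quote}
$(K)$ The measure $a$ has a positive continuous density, again written $a$, and $(\log a)''\ge a\hat a$ on $(0,\infty)$ in the sense of distributions.
\end{quote}
The dual condition is called $(\hat K)$.

\begin{theorem}\label{t2}
Every admissible pair satisfying $(K)$ and $(\hat K)$ is the scale pair of a L\'evy process, unique in law.
\end{theorem}

\begin{corollary}\label{cor}
(i) Let $\mathcal P$ be the class of distribution functions $G$ on $[0,\infty)$ with a positive log-convex density on $(0,\infty)$ for which $bG'(b)/G(b)$ is non-increasing. Any two members of $\mathcal P$ form the scale pair of a L\'evy process.

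\noindent(ii) If $G$ is any distribution function on $[0,\infty)$ with a positive log-convex density on $(0,\infty)$, and $0<\alpha,\beta\le1$, then $(G^\alpha,G^\beta)$ is the scale pair of a L\'evy process.
\end{corollary}

\begin{theorem}\label{t3}
Suppose that $\Pi(dy)=\pi(y)dy$, where $\pi(y)$ and $\pi(-y)$ are completely monotone on $(0,\infty)$, and that $X$ does not have monotone paths. Then its scale pair satisfies $(K)$ and $(\hat K)$.
\end{theorem}

\begin{theorem}\label{t4}
Suppose that $EX_1^+<\infty$ and that the scale pair of $X$ is admissible and satisfies $(\hat K)$. With $u$ and $v$ given by (\ref{uv}), put
$$b^*=\inf\Big\{b>0:\ \hat a(b)\int_b^\infty u(r)v(r)\,dr\le v(b)^2\Big\}.$$
Then $b^*<\infty$, and the barrier strategy at $b^*$ is optimal for every $x\ge0$.
\end{theorem}

We need four lemmas. Under $(K)$ the function $a$ is log-convex and integrable at infinity, so it decreases to zero. Let $\gamma\ge0$ be the right derivative of $-\log a$. Condition $(K)$ says that
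$$w(db)=-d\gamma(b)-a(b)\hat a(db)$$
is a positive measure, and clearly $w(b,\infty)\le\gamma(b)$. The first two lemmas show how $w$ acts on the two solutions of the linear system.

\begin{lemma}\label{l41}
Under $(K)$, the function $y_b(\lambda)=\lambda+\gamma(b)-a(b)v_b(\lambda)/u_b(\lambda)$ is completely monotone for every $b>0$.
\end{lemma}

\noindent{\bf Proof.} Let $\lambda>0$. Both $a(r)$ and $v_r$ decrease in $r$, so (\ref{jost}) gives $\lambda u_b\le a(b)v_b$. That is, $y_b\le\gamma(b)$.

Put $\eta_b=y_bu_b=(\lambda+\gamma(b))u_b-a(b)v_b$. By (\ref{sysu}),
$$d\eta_b=\lambda\eta_b\,db-u_b\,w(db),\qquad\eta_\infty=0.$$
Hence $\eta_b=\int_{(b,\infty)}e^{-\lambda(r-b)}u_r\,w(dr)\ge0$. Also $\partial_b\log u_b=y_b-\gamma(b)$, so that
\begin{equation}\label{ratio}
\frac{u_r}{u_b}=\frac{a(r)}{a(b)}\exp\Big(\int_b^ry_s\,ds\Big)\le1,\qquad r\ge b.
\end{equation}
Thus $y$ is a non-negative solution of
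\begin{equation}\label{fix}
y_b(\lambda)=\int_{(b,\infty)}e^{-\lambda(r-b)}\frac{a(r)}{a(b)}\exp\Big(\int_b^ry_s(\lambda)\,ds\Big)w(dr).
\end{equation}
The right-hand side is increasing in $y$. It also preserves complete monotonicity in $\lambda$, since that property is stable under products, positive mixtures and exponentiation. The iterates starting from $0$ therefore increase to a solution $\tilde y\le y$, and each $\tilde y_b$ is completely monotone.

Put $\kappa=\sup_{s\ge b}(y_s-\tilde y_s)\le\gamma(b)$. Subtract the two equations, and use (\ref{ratio}) together with $e^x-e^{x'}\le e^x(x-x')$. For $s\ge b$ this gives
$$y_s-\tilde y_s\le\kappa\int_{(s,\infty)}(r-s)e^{-\lambda(r-s)}w(dr)\le\kappa\gamma(b)/\lambda.$$
So $\kappa=0$ when $\lambda>\gamma(b)$. Both $y_b$ and $\tilde y_b$ are analytic on $(0,\infty)$, and hence they coincide. \hfill$\Box$

\begin{lemma}\label{l42}
Under $(K)$, $D_b(\lambda)=(\lambda+\gamma(b))p_b(\lambda)+a(b)q_b(\lambda)$ is a Bernstein function for every $b>0$.
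\end{lemma}

\noindent{\bf Proof.} By (\ref{sysp}), $dD_b=-p_b\,w(db)$. So for $0<\varepsilon<b$,
\begin{equation}\label{D}
D_b=D_\varepsilon-\int_{(\varepsilon,b]}p_r\,w(dr).
\end{equation}
Now $D_b(\lambda)/\lambda$ is the Laplace transform of the positive measure
$$\Theta_b(dx)=M_b(dx)+\big\{\gamma(b)M_b[0,x]+a(b)\hat M_b^*[0,x]\big\}dx.$$
On $(\varepsilon,\infty)$ the measure $\Theta_\varepsilon$ has the constant density $D_\varepsilon(0)$. By (\ref{D}), $\Theta_b$ has there the non-increasing density $D_\varepsilon(0)-\int_{(\varepsilon,b]}M_r[0,x]\,w(dr)$. Since $\varepsilon$ is arbitrary, $\Theta_b$ consists of a possible atom at $0$ and a non-increasing density on $(0,\infty)$. This is the L\'evy--Khintchine representation of a Bernstein function. \hfill$\Box$

\medskip
Under the hypotheses of Theorem \ref{t3}, $M$ is a mixture of exponential laws and $\delta_0$ (Rogers (1983, Theorem 2); see also Kwa\'snicki (2019)). Its density on $(0,\infty)$ is thus $\int e^{-sx}\Lambda(ds)$, where $\Lambda$ is a non-zero measure on $(0,\infty)$ with $\int s^{-1}\Lambda(ds)\le1$. Put
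$$\mu_b(ds)=\frac{e^{-sb}}{\hat p(s)}\Lambda(ds),\qquad\hat\mu_b(dt)=\frac{e^{-tb}}{p(t)}\hat\Lambda(dt).$$
Since $1/p$ and $1/\hat p$ grow at most linearly, these measures have finite moments of all orders $\ge-1$.

\begin{lemma}\label{l43}
Under the hypotheses of Theorem \ref{t3}, $I_b$ and $J_b-\delta_0$ have the densities
$$\phi_b(x)=\int e^{-sx}\hat v_b(s)\mu_b(ds),\qquad\psi_b(x)=\int e^{-sx}\hat u_b(s)\mu_b(ds).$$
\end{lemma}

\noindent{\bf Proof.} Let $\hat M^-$ be the law of $\uX_\e$. The measure $M_b$ vanishes on $(b,\infty)$. So by (\ref{pb}), $I_b*\hat M^-$ has the density $\int e^{-s(b+x)}\hat v_b(s)\Lambda(ds)$ on $(0,\infty)$. The measure $\phi_b(x){\bf 1}_{\{x>0\}}dx$ has the same property as $I_b$. Their difference satisfies the hypotheses of (L) and has no atoms, so it is zero.

Likewise, multiplying (\ref{qb}) by $e^{\lambda b}$ shows that $(J_b-\delta_0)*\hat M^-$ has the density $\int e^{-s(b+x)}\hat u_b(s)\Lambda(ds)$ on $(0,\infty)$. The same argument applies. \hfill$\Box$

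\begin{lemma}\label{l44}
(Verification lemma) Let $EX_1^+<\infty$. Let $f\ge0$ vanish on $(-\infty,0)$, be continuous on $[0,\infty)$ and be affine near $+\infty$. Suppose that $f(x)-x$ is non-decreasing on $[0,\infty)$ and that
\begin{equation}\label{super}
E_x[e^{-\delta T}f(X_T)]\le f(x)
\end{equation}
for all $x>0$ and all bounded stopping times $T\le\tau_0^-$. Then $f\ge V_*$.
\end{lemma}

\noindent{\bf Proof.} Let $f_\varepsilon(x)$ be the average of $f(x+z)$ against a smooth probability density on $\varepsilon<z<2\varepsilon$. Then $f_\varepsilon$ is smooth and non-negative, and $f_\varepsilon'\ge1$ on $[0,\infty)$. For $x\ge0$, (\ref{super}) holds for $f_\varepsilon$ with $T=t\wedge\inf\{s:|X_s-X_0|>\varepsilon\}$. By Dynkin's formula, letting $t\downarrow0$, we get $(\Gamma-\delta)f_\varepsilon\le0$ on $[0,\infty)$.

For any strategy $L$, It\^o's formula now shows that
$$e^{-\delta t}f_\varepsilon(X_t-L_t)+\int_{[0,t]}e^{-\delta s}dL_s,$$
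stopped at $\tau^L$, is a non-negative local supermartingale with initial value at most $f_\varepsilon(x)$. Hence $V_L(x)\le f_\varepsilon(x)$. Let $\varepsilon\downarrow0$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} Necessity follows from Lemmas \ref{l22} and \ref{l23}. Lemma \ref{l22} and the Wiener--Hopf factorization give (\ref{Psi}), and hence uniqueness.

Conversely, suppose that $\omega_b=u_b/p$ and $\hat\omega_b=\hat u_b/\hat p$ are completely monotone. They are finite at $0$, so they are transforms of finite positive measures, and $u_b=\omega_bp$ holds on $\re\lambda\ge0$. Multiply (\ref{pb}) by $\hat p_b(-\lambda)$ and use the dual of (\ref{wr}). For $\re\lambda=0$ this gives
$$p_b(\lambda)\hat p_b(-\lambda)=p(\lambda)\hat p(-\lambda)\big\{1-(\omega_bq_b)(\lambda)-(\hat\omega_b\hat q_b)(-\lambda)\big\}.$$
The bracket equals $1-\int e^{-\lambda x}\nu_b(dx)$ for a positive measure $\nu_b$ on $\mathbb R$. Taking $\lambda=0$ shows that $\nu_b$ has mass $1-F(b)\hat F(b)$. As $b\downarrow0$, both $p_b/F(b)$ and $\hat p_b/\hat F(b)$ tend to $1$. Therefore $p(\lambda)\hat p(-\lambda)\ne0$ and
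\begin{equation}\label{lim}
\delta-\frac{\delta}{p(\lambda)\hat p(-\lambda)}=\lim_{b\downarrow0}\frac{\delta}{F(b)\hat F(b)}\int(e^{-\lambda x}-1)\,\nu_b(dx).
\end{equation}
The left-hand side is continuous and is a limit of compound Poisson exponents. So (\ref{Psi}) defines a L\'evy process $X$, and $Ee^{-\lambda X_\e}=p(\lambda)\hat p(-\lambda)$.

Next, insert $v_b=1+p\int_b^\infty\omega_r\,\hat a(dr)$ into (\ref{wr}):
$$p_b=p\Big\{1-\omega_bq_b-p_b\int_b^\infty\omega_r\,\hat a(dr)\Big\}.$$
This bracket is one minus a completely monotone function, and it equals $F(b)$ at $0$. It is thus a Bernstein function. Dividing by $F(b)$ and letting $b\downarrow0$ shows that $1/p$ is a Bernstein function too. So $M$ is the law of a subordinator at an independent exponential time, and is infinitely divisible with zero drift. The same holds for $\hat M$. By uniqueness of the Wiener--Hopf factorization, $M$ and $\hat M$ are the laws of $\oX_\e$ and $-\uX_\e$. Lemma \ref{l23} completes the proof. \hfill$\Box$

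\medskip
\noindent{\bf Proof of Theorem \ref{t2}.} By (\ref{wr}),
\begin{equation}\label{key}
\frac{a(b)p}{u_b}=\frac{a(b)v_b}{u_b}\,p_b+a(b)q_b=D_b-y_bp_b.
\end{equation}
The left-hand side is positive. By Lemmas \ref{l41} and \ref{l42}, the right-hand side is a Bernstein function minus a completely monotone function, so its derivative is completely monotone. Hence $p/u_b$ is a Bernstein function, and $u_b/p$ is completely monotone. Condition $(\hat K)$ does the same for $\hat u_b/\hat p$, and Theorem \ref{t1} applies. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.} A log-convex probability density on $(0,\infty)$ is non-increasing, so the distribution functions concerned are concave.

(i) Put $r=F'/F$ and $\hat r=\hat F'/\hat F$, so that $a\hat a=r\hat r$. Concavity gives $r(b)\le1/b$. Since $b\hat r(b)$ is non-increasing, $-\hat r'\ge\hat r/b$. Therefore
$$(\log a)''=(\log F')''-\hat r'\ge\hat r/b\ge a\hat a.$$

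(ii) Here $a=\alpha G^{\alpha-\beta-1}G'$ and $a\hat a=\alpha\beta(G'/G)^2$. Since $-(\log G)''\ge(G'/G)^2$,
$$(\log a)''-a\hat a\ge(1-\alpha)(1+\beta)(G'/G)^2\ge0.$$
In both cases $(\hat K)$ follows by symmetry. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.} The pair is admissible by Lemma \ref{l22}. By Lemma \ref{l43}, $\phi_b(x)$, $\psi_b(x)$ and all their derivatives in $x$ are jointly continuous for $b>0$, $x\ge0$. Inverting the transforms in (\ref{jost}) and its dual shows that $a$ and $\hat a$ have continuous densities, and that
$$\phi_b(z-b)=a(z)+\int_b^z\psi_r(z-r)a(r)\,dr\quad(z\ge b),\qquad\partial_b\psi_b=-\hat a(b)\phi_b.$$
It follows that $a$ is $C^1$, and then that it is $C^2$. Fix $b$, drop it from the notation, and differentiate twice at $z=b$:
$$\phi(0)=a,\qquad\phi'(0)=a'+a\psi(0),\qquad\phi''(0)=a''+a'\psi(0)-a^2\hat a+a\psi'(0).$$
In particular $a>0$, and
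\begin{equation}\label{gram}
a^2\{(\log a)''-a\hat a\}=a\{\phi''(0)+\psi(0)\phi'(0)-a\psi'(0)\}-\phi'(0)^2.
\end{equation}
We show that the right-hand side is a Gram determinant.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu_b)$, and define
$$(Cf)(t)=\int\frac{f(s)}{s+t}\mu_b(ds),\qquad(\hat Cf)(s)=\int\frac{f(t)}{s+t}\hat\mu_b(dt),\qquad Q=1-\hat CC.$$
Lemma \ref{l43} and its dual say that
$$u_b=C\hat v_b,\qquad v_b=1+C\hat u_b,\qquad\hat u_b=\hat Cv_b,\qquad\hat v_b=1+\hat Cu_b.$$
Thus $Q\hat v_b=1$ and $Q\hat u_b=\hat C1$. The operator $\hat CC$ has a symmetric positive kernel, and $\hat CC\hat v_b\le\hat v_b$. By Schur's test its norm is at most one, so $Q$ is positive semi-definite. By symmetry,
$$\int u_b\,d\hat\mu_b=\langle\hat v_b,\hat C1\rangle=\langle\hat v_b,Q\hat u_b\rangle=\langle1,\hat u_b\rangle=\psi(0).$$
Using $s/(s+t)=1-t/(s+t)$, we find $C(s\hat v_b)=a-tu_b$ and $\hat C(tu_b)=\psi(0)-s(\hat v_b-1)$. Hence $Q(s\hat v_b)=s+\psi(0)-a\hat C1$. So the function
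$$\chi(s)=(s-\psi(0))\hat v_b(s)+a\hat u_b(s)$$
satisfies $Q\chi=s$. Consequently
$$\langle\hat v_b,Q\hat v_b\rangle=a,\qquad\langle\hat v_b,Q\chi\rangle=-\phi'(0),$$
$$\langle\chi,Q\chi\rangle=\phi''(0)+\psi(0)\phi'(0)-a\psi'(0).$$
By the Cauchy--Schwarz inequality, (\ref{gram}) is non-negative. This proves $(K)$, and $(\hat K)$ is dual. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t4}.} By (\ref{sysu}) at $\lambda=0$,
$$d(\hat\gamma v-\hat au)=-v\,\hat w(db),\qquad d\Big(N-\frac{v^2}{\hat a}\Big)=-\frac v{\hat a}(\hat\gamma v-\hat au)\,db.$$
Thus $\hat\gamma v-\hat au$ decreases to $\hat\gamma(\infty)\ge0$. It follows that $N-v^2/\hat a$ is non-increasing, and it tends to $-\infty$ because $\hat a\to0$. Hence $b^*<\infty$, and $\rho=\hat aN/v^2$ satisfies $\rho>1$ on $(0,b^*)$ and $\rho\le1$ on $(b^*,\infty)$.

By Theorem \ref{t31}, also when $b^*=0$,
$$V_{b^*}(x)=\int_{b^*}^\infty A_r(x)\{1-\rho(r)\}\,dr.$$
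Each $A_r$ satisfies (\ref{super}) by the strong Markov property. So does $V_{b^*}$, extended by zero to $(-\infty,0)$. It is continuous on $[0,\infty)$ and has slope one above $b^*$. For $0<z<x\le b^*$, (\ref{dV}) and $V_z(x)-V_z(z)=x-z$ give
$$V_{b^*}(x)-V_{b^*}(z)=x-z+\int_z^{b^*}\{A_r(x)-A_r(z)\}\{\rho(r)-1\}\,dr\ge x-z.$$
By Lemma \ref{l44}, $V_{b^*}\ge V_*$. \hfill$\Box$

\section{Examples}

\noindent{\bf Example 5.1.} (Prescribing the two functions independently.) We have $G(b)/(bG'(b))=\int_0^1G'(bt)/G'(b)\,dt$. So $bG'/G$ is non-increasing whenever $bG''/G'$ is. The class $\mathcal P$ therefore contains, with any scale parameter,
\begin{itemize}
\item the gamma laws with shape parameter at most one;
\item the Weibull laws with shape parameter at most one;
\item the Pareto laws, with density $\alpha(1+b)^{-\alpha-1}$ and $\alpha>0$.
\end{itemize}
Any two of these form the scale pair of a L\'evy process. Its exit probabilities are given by (\ref{A}). If $F$ has finite mean, Theorem \ref{t4} solves its dividend problem.

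The bound on the shape is sharp. Let $F$ and $\hat F$ be gamma or Weibull laws, and let $F$ have shape greater than one. Then $E(1/B_1)<\infty$, and $b\hat F'/\hat F\le c$ for some $c\ge1$. Hence
$$P(\Sigma\le x\mid B_1=r)\le P(B_1-B_2\le x\mid B_1=r)\le cx/r,$$
so $M[0,x]=O(x)$. For $x<r/2$, the further requirement $B_3-B_4+\cdots\le x$ improves this bound by the factor $M[0,x]/F(r/2)$. By dominated convergence, $M[0,x]=o(x)$ as $x\downarrow0$. But $x\mapsto P(\oX_\e\le x)$ is positive and subadditive, so it cannot be $o(x)$. By Lemma \ref{l22}, no L\'evy process has this pair. Thus two gamma or Weibull laws form a scale pair if and only if both shapes are at most one. \hfill$\Box$

\medskip
\noindent{\bf Example 5.2.} (Prescribing the range.) For the pair $(G^\alpha,G^\beta)$ of Corollary \ref{cor}(ii), the range at time $\e$ has distribution function $G^{\alpha+\beta}$. Taking $\alpha=\beta=1/2$ shows that every law with a positive log-convex density on $(0,\infty)$ is the law of this range for a symmetric L\'evy process. In general (\ref{uv}) gives
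$$u=\frac{\alpha(G^{-\beta}-G^\alpha)}{\alpha+\beta},\qquad v=\frac{\beta G^{-\alpha}+\alpha G^\beta}{\alpha+\beta},\qquad\hat a=\beta G^{\beta-\alpha-1}G'.$$
For instance, let $\alpha=\beta=1$ and $G(b)=1-e^{-b}$. Then $z=G(b^*)$ solves
$$z(1-z)\Big(\frac1z-\log z-z+\frac{1-z^2}2\Big)=(1+z^2)^2,$$
which gives $b^*\approx0.24$. \hfill$\Box$

\medskip
\noindent{\bf Example 5.3.} (A process without small jumps.) Take $b_0>0$ and $0<c<1$, and define $l$ by $\sinh(c(b_0+l))=c\sinh b_0$. Let $F=\hat F$ be the continuous function
$$F(b)=\begin{cases}c_0\tanh(b/2),&b\le b_0,\\ \tanh(c(b+l)/2),&b\ge b_0,\end{cases}$$
where $c_0$ is a constant. Then $a=\hat a$ is continuous, and $(\log a)''=a^2$ away from $b_0$. At $b_0$ the function $\gamma$ drops from $\sqrt{1+a^2}$ to $\sqrt{c^2+a^2}$. So $(K)$ and $(\hat K)$ hold, and $w$ is a single atom at $b_0$. Theorem \ref{t2} provides a symmetric process, and by Theorem \ref{t4} a barrier strategy is optimal for it.

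For $b<b_0$, letting $\varepsilon\downarrow0$ in (\ref{D}) gives $D_b\equiv c_0$. Also (\ref{ratio}) and (\ref{fix}) give $y_b(\lambda)=O(e^{-\lambda(b_0-b)})$. By (\ref{key}), the measure with transform $\omega_b$ has no mass in $(0,b_0-b)$. By (\ref{lim}), $\Pi$ has no mass in $(-b_0,b_0)$. Yet $\Pi\ne0$, since for a Brownian motion $P(R\le b)$ has the form $\tanh^2(\kappa b)$. The tail of the downward jumps is thus a positive constant on $(0,b_0)$ and tends to zero, so it is not log-convex. \hfill$\Box$

\medskip
\noindent{\bf Remark.} The conditions $(K)$ and $(\hat K)$ do not hold for every process. Azcue and Muler (2005) found a Cram\'er--Lundberg model with Erlang claims in which no barrier is optimal, and by Theorem \ref{t4} its scale pair violates $(\hat K)$. Also, the construction prescribes the scale pair at one discount rate. The pairs of the same process at other rates are then determined, but we have no closed form for them. \hfill$\Box$

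\end{document}
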